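\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\LARGE Sharp Error Bounds for the Smooth Approximation\\[4pt]
of $\ell_0$-Regularized Clustering}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The replacement of the $\ell_0$ fusion penalty by $1-e^{-\alpha\norm{z_i-z_j}^2}$ in least squares clustering of $m$ points is analyzed. The optimal value is shown to change by at most $(m^2-1)/(6\alpha)$, whatever the data, the dimension, the weights and the penalty parameter. This constant is exact for every $m$, and no equally smooth penalty has a smaller one. Above an explicit value of $\alpha$, every global minimizer of the smooth problem reveals an optimal partition and lies within $O(1/\alpha)$ of a solution of the $\ell_0$ problem. Both the threshold and the distance bound are optimal up to absolute factors. A rule by which the approximation selects among tied solutions is also derived. Lastly, a rounding method is given that turns any point into a clustering with a loss arbitrarily close to the above bound.
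\end{abstract}

\section{Motivation}\label{sec:motivation}

One way to cluster vectors $x_1,\dots,x_m\in\R^n$ is to give each of them its own centroid $z_i$ and to charge a price for every pair of centroids that differ. With a penalty parameter $\lambda\ge0$ and weights $w_{ij}\ge0$, this leads to
\begin{equation}\label{eq:l0}
\phi^*=\min_{z\in\R^{mn}}\phi(z),\qquad
\phi(z)=\sum_{i=1}^m\norm{x_i-z_i}^2+\lambda\sum_{i<j}w_{ij}\,s\bigl(\norm{z_i-z_j}\bigr),
\end{equation}
where $s(0)=0$ and $s(t)=1$ for $t\ne0$. Since $\phi$ is discontinuous, Cristofari~\cite{cristofari} built his data filtering method on the smooth problem
\begin{equation}\label{eq:smooth}
v(\alpha)=\min_{z\in\R^{mn}}g(z;\alpha),\qquad
g(z;\alpha)=\sum_{i=1}^m\norm{x_i-z_i}^2+\lambda\sum_{i<j}w_{ij}\Bigl(1-e^{-\alpha\norm{z_i-z_j}^2}\Bigr).
\end{equation}
His main result \cite[Theorem~1]{cristofari} says that, as $\alpha$ increases to infinity, the values $v(\alpha)$ converge, the global minimizers of~\eqref{eq:smooth} have limit points, and each limit point solves~\eqref{eq:l0}.

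Results of this kind are known in greater generality. Chouzenoux, Jezierska, Pesquet and Talbot \cite[Proposition~2]{chouzenoux} obtained convergence of values and minimizers for a class of penalties composed with linear operators. Le Thi, Pham Dinh, Le and Vo~\cite{lethi} proved consistency for difference-of-convex approximations, and exactness for certain nonsmooth ones. These convergence theorems give no rate, and they do not say what can be learned at the finite $\alpha$ at which a computation stops. Quantitative analyses exist for different problems: sparse solutions of linear systems, under assumptions on the matrix~\cite{mohimani}, and the piecewise constant limit of the continuous Mumford--Shah model, where isoperimetric constants of the regions control the error~\cite{mumford}.

The difficulty is that $g(\cdot\,;\alpha)$ does not approach $\phi$ uniformly: the supremum of $\phi-g(\cdot\,;\alpha)$ is $\lambda\sum_{i<j}w_{ij}$ for every $\alpha$. Nevertheless, we prove that
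\begin{equation}\label{eq:headline}
0\le\phi^*-v(\alpha)\le\frac{m^2-1}{6\alpha}\qquad\text{for all }\alpha>0,
\end{equation}
with no dependence on the data, on $n$, on $\lambda$ or on the weights, and that the constant is exact for every $m\ge2$ and $n\ge1$. From~\eqref{eq:headline} we deduce that an optimal partition is identified at an explicit finite $\alpha$ and that the distance of the minimizers from the solution set of~\eqref{eq:l0} decays like $1/\alpha$. Uniqueness is not required. We also show that all limit points maximize a secondary criterion, which can exclude all but one of the solutions of~\eqref{eq:l0}.

The starting observation is that a global minimizer of~\eqref{eq:smooth} cannot be improved by translating groups of centroids. This gives one inequality for each way of cutting the data in two. Averaging these inequalities over the cuts of a random spanning tree bounds the derivative of $v$.

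Section~\ref{sec:model} contains the error bounds. Section~\ref{sec:rounding} turns~\eqref{eq:headline} into a rounding method that also applies to the output of a local solver. Section~\ref{sec:examples} shows that the bounds are sharp, and Section~\ref{sec:conclusions} closes the paper.

Throughout, $m\ge2$, $V=\{1,\dots,m\}$, $c_{ij}=c_{ji}=\lambda w_{ij}$, and norms are Euclidean. The vectors $x,z\in\R^{mn}$ stack the $x_i$ and the $z_i$, and an $m\times m$ matrix acts on each of the $n$ coordinates separately. We write $r(A)=\sum_{i\in A}r_i$. For symmetric weights $a_{ij}\ge0$, we set $a(A,B)=\sum_{i\in A,\,j\in B}a_{ij}$. Their Laplacian is the symmetric matrix $L$ with $y^TLy=\sum_{i<j}a_{ij}\norm{y_i-y_j}^2$, and $L^+$ is its pseudoinverse. A \emph{cut} of a set is a division into two non-empty parts $A,B$. Finally,
\[
\kappa(A,B)=\frac{\abs A\abs B}{\abs A+\abs B},\qquad K_k=\frac{k^2-1}{6},\qquad K=K_m .
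\]
Note that $\sum_{C\in P}K_{\abs C}\le K$ for every partition $P$ of $V$.

\section{The Error Bounds}\label{sec:model}

We first describe the two problems in terms of partitions. We then compare their optimal values and their minimizers.

\subsection{The $\ell_0$ Problem and Its Partitions}

Let $G$ be the graph on $V$ whose edges are the pairs with $c_{ij}>0$. For a partition $P$ of $V$, let $\Pi_P$ be the orthogonal projector that replaces each $y_i$ by the mean of $y$ on the block of $i$. Let $c(P)$ be the total weight of the pairs separated by $P$; the same notation is used for other weights. Put
\[
F(P)=\norm{x-\Pi_Px}^2+c(P).
\]
If $Q$ arises from $P$ by splitting one block into $A$ and $B$, then
\begin{equation}\label{eq:split}
\norm{\Pi_Qy}^2-\norm{\Pi_Py}^2=\kappa(A,B)\norm*{\frac{y(A)}{\abs A}-\frac{y(B)}{\abs B}}^2,\qquad y\in\R^{mn}.
\end{equation}
When $\Pi_Py=0$, the right-hand side equals $\norm{y(A)}^2/\kappa(A,B)$.

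We call $P$ \emph{admissible} if each block induces a connected subgraph of $G$. Dividing the blocks of any partition into their connected components does not increase $F$. Clearly $\phi(\Pi_Px)\le F(P)$. Conversely, given $z$, let $P$ consist of the components of the graph formed by the edges with $z_i=z_j$. Then $\phi(z)=F(P)+\norm{z-\Pi_Px}^2$.

Hence $\phi^*=\min_PF(P)$, and the solutions of~\eqref{eq:l0} are the vectors $\Pi_Px$ with $P$ admissible and $F(P)=\phi^*$. We call these partitions \emph{optimal}. For an optimal $P$, the equality $\phi(\Pi_Px)=F(P)$ shows that $\Pi_Px$ has different values at the ends of every separated edge. So distinct optimal partitions give distinct solutions.

\begin{definition}
Suppose that $G$ has an edge. The \emph{margin} $\Delta>0$ is the smallest of the following numbers: $F(Q)-\phi^*$, for $Q$ admissible and not optimal, and $\norm{\Pi_Px-\Pi_Qx}^2$, for distinct optimal $P,Q$.
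\end{definition}

If~\eqref{eq:l0} has only one solution, $\Delta$ is the difference between the two best values of $F$ on admissible partitions. If $G$ has no edges, both problems are solved by $z=x$ alone; we exclude this case whenever $\Delta$ is used.

\subsection{The Smooth Problem and Its Weights}

For given $z$ and $\alpha$, we use the weights
\begin{equation}\label{eq:a}
a_{ij}=c_{ij}\,e^{-t_{ij}},\qquad t_{ij}=\alpha\norm{z_i-z_j}^2,
\end{equation}
familiar from half-quadratic methods (see, e.g., \cite{chouzenoux}). They are positive exactly on the edges of $G$. If $L$ is their Laplacian, then
\begin{equation}\label{eq:deriv}
\nabla_zg(z;\alpha)=2(z-x)+2\alpha Lz,\qquad \partial_\alpha g(z;\alpha)=z^TLz .
\end{equation}
Moreover, no change of $z$ can raise the penalty term of the pair $(i,j)$ by more than $a_{ij}$.

Problem~\eqref{eq:smooth} has global minimizers by coercivity, but their centroids need not coincide. We therefore read clusters off by thresholding.

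\begin{definition}
$P(z;\alpha)$ is the partition of $V$ into the components of the graph formed by the edges of $G$ with $t_{ij}<\log2$.
\end{definition}

\subsection{Convergence of the Optimal Values}

We need three lemmas on weighted graphs. In them, $a$ denotes arbitrary nonnegative weights whose support is a connected graph on a set $C$, and $L$ is their Laplacian. The effective resistance is $R_{ij}=(\mathbf 1_i-\mathbf 1_j)^TL^+(\mathbf 1_i-\mathbf 1_j)$, where $\mathbf 1_i$ is the $i$th unit vector of $\R^C$. The Cauchy--Schwarz inequality, applied in each coordinate, gives
\begin{equation}\label{eq:cs}
\norm{u_i-u_j}^2\le R_{ij}\,u^TLu,\qquad \norm{r(A)}^2\le a(A,B)\,r^TL^+r,
\end{equation}
for all $u,r\in(\R^n)^C$ with $r(C)=0$ and all cuts $(A,B)$ of $C$.

\begin{definition}
The weight $a^{\mathcal F}$ of a forest $\mathcal F$ is the product of its edge weights, and $\tau$ is the total weight of the spanning trees. The \emph{random spanning tree} equals $T$ with probability $a^T/\tau$. For $e\in T$, the two components of $T-e$ are denoted by $A_e$ and $B_e$. The number of edges on the path of $T$ from $i$ to $j$ is $d_T(i,j)$.
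\end{definition}

\begin{lemma}[Kirchhoff]\label{lem:kirchhoff}
$\tau R_{ij}$ is the total weight of the spanning forests with exactly two components, one containing $i$ and the other containing $j$.
\end{lemma}
\begin{proof}
This is classical; see \cite[equation~(3)]{kassel}.
\end{proof}

The next lemma also collects known facts. Its first part is a form of the two-forest formula for the Green function \cite[Theorem~3]{kassel}. Its second part says that paths maximize the sum of distances among trees~\cite{entringer}.

\begin{lemma}\label{lem:tree}
If $r\in(\R^n)^C$ and $r(C)=0$, then
\begin{equation}\label{eq:forest}
r^TL^+r=\E\sum_{e\in T}\frac{\norm{r(A_e)}^2}{a(A_e,B_e)} .
\end{equation}
Furthermore, every spanning tree $T$ satisfies
\begin{equation}\label{eq:wiener}
\sum_{e\in T}\kappa(A_e,B_e)=\frac1{\abs C}\sum_{i<j}d_T(i,j)\le K_{\abs C}.
\end{equation}
\end{lemma}
\begin{proof}
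Expanding $R_{ij}$ and using $r(C)=0$, we get $r^TL^+r=-\sum_{i<j}R_{ij}\,r_i^Tr_j$. For each cut we have $-\sum_{i\in A,j\in B}r_i^Tr_j=\norm{r(A)}^2$. Lemma~\ref{lem:kirchhoff} thus gives
\[
r^TL^+r=\frac1\tau\sum_{\mathcal F}a^{\mathcal F}\norm{r(A_{\mathcal F})}^2,
\]
where $\mathcal F$ runs over the spanning forests with two components $A_{\mathcal F},B_{\mathcal F}$. The pairs $(T,e)$ with $T-e=\mathcal F$ have total tree weight $a^{\mathcal F}a(A_{\mathcal F},B_{\mathcal F})$. This proves~\eqref{eq:forest}.

An edge $e$ lies on $\abs{A_e}\abs{B_e}$ paths of $T$, which gives the equality in~\eqref{eq:wiener}. In a tree with $k$ vertices, the distances from a leaf sum to at most $k(k-1)/2$. Removing that leaf and using induction, all distances sum to at most $(k^3-k)/6$.
\end{proof}

\begin{lemma}\label{lem:cuts}
Let $r,u\in(\R^n)^C$ satisfy $r(C)=u(C)=0$.
\begin{enumerate}[(i)]
\item If $\norm{r(A)}^2\le\kappa(A,B)\,a(A,B)$ for all cuts of $C$, then $r^TL^+r\le K_{\abs C}$.
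\item If $a(A,B)\ge\mu>0$ for all cuts of $C$, then
\[
\norm u^2\le\frac{K_{\abs C}}{\mu}\,u^TLu,\qquad \norm{u_i}^2\le\frac{\abs C-1}{\mu}\,u^TLu\quad(i\in C).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from~\eqref{eq:forest} and~\eqref{eq:wiener}. For (ii), formula~\eqref{eq:forest} with $n=1$ and $r=\mathbf 1_i-\mathbf 1_j$ gives $R_{ij}\le\E\,d_T(i,j)/\mu$. By~\eqref{eq:cs},
\[
\norm{u_i-u_j}^2\le\frac{\E\,d_T(i,j)}{\mu}\,u^TLu .
\]
The first bound follows from $\norm u^2=\abs C^{-1}\sum_{i<j}\norm{u_i-u_j}^2$ and~\eqref{eq:wiener}. The second follows from $\norm{u_i}\le\max_j\norm{u_i-u_j}$ and $d_T(i,j)\le\abs C-1$.
\end{proof}

We can now derive two necessary conditions for global optimality in~\eqref{eq:smooth}.

\begin{proposition}\label{prop:energy}
Let $z$ be a global minimizer of~\eqref{eq:smooth}, and let $a$ be given by~\eqref{eq:a}. Then
\begin{align}
&\norm{\Pi_Q(x-z)}^2\le a(Q)\quad\text{for every partition }Q,\label{eq:move}\\
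&\sum_{i<j}a_{ij}\norm{z_i-z_j}^2\le K/\alpha^2.\label{eq:energy}
\end{align}
\end{proposition}
\begin{proof}
Put $r=x-z$ and replace $z$ by $z+\Pi_Qr$. The least squares term falls by $\norm{\Pi_Qr}^2$. Differences within the blocks of $Q$ are unchanged, so the penalty rises by at most $a(Q)$. This proves~\eqref{eq:move}.

By~\eqref{eq:deriv}, $r=\alpha Lz$. In particular, $r(C)=0$ for every component $C$ of $G$. Given a cut $(A,B)$ of $C$, let $Q$ consist of $A$, $B$ and the other components. Then~\eqref{eq:split} and~\eqref{eq:move} give $\norm{r(A)}^2\le\kappa(A,B)\,a(A,B)$. Applying Lemma~\ref{lem:cuts}(i) in each component, we obtain
\[
\alpha^2z^TLz=r^TL^+r\le\sum_CK_{\abs C}\le K.\qedhere
\]
\end{proof}

Our first theorem contains~\eqref{eq:headline}. It also bounds the change of the optimal value between two stages of a continuation in $\alpha$.

\begin{theorem}\label{th:values}
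For all $x_1,\dots,x_m\in\R^n$, $\lambda\ge0$, $w_{ij}\ge0$ and $0<\alpha<\alpha'$,
\[
0\le v(\alpha')-v(\alpha)\le\frac{m^2-1}{6}\Bigl(\frac1\alpha-\frac1{\alpha'}\Bigr),
\qquad
0\le\phi^*-v(\alpha)\le\frac{m^2-1}{6\alpha}.
\]
\end{theorem}
\begin{proof}
We have $0\le v\le\phi^*$. As an infimum of nondecreasing concave functions, $v$ is nondecreasing and concave, hence locally Lipschitz on $(0,\infty)$. Let $v$ be differentiable at $\alpha$, and let $z$ be a global minimizer for this $\alpha$. The function $g(z;\cdot)-v$ is nonnegative and vanishes at $\alpha$. So, by~\eqref{eq:deriv} and~\eqref{eq:energy},
\[
v'(\alpha)=\partial_\alpha g(z;\alpha)\le K/\alpha^2 .
\]
Integration gives the first claim.

The second claim follows once we know that $v(\alpha')\to\phi^*$ as $\alpha'\to\infty$, which is the compactness argument of~\cite{cristofari,chouzenoux}. All global minimizers satisfy $\norm{x-z}^2\le\phi^*$, so they have a limit point $\bar z$ as $\alpha'\to\infty$. Monotonicity in $\alpha$ and continuity in $z$ give $\lim v\ge g(\bar z;\alpha_0)$ for every $\alpha_0$. Letting $\alpha_0\to\infty$, we get $\lim v\ge\phi(\bar z)\ge\phi^*$.
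\end{proof}

We shall often use the equivalent form
\begin{equation}\label{eq:master}
\phi^*\le g(z;\alpha)+K/\alpha\qquad\text{for every }z\in\R^{mn}.
\end{equation}
Since the constant is independent of $x$ and $c$, it carries over to other objectives.

\begin{corollary}\label{cor:general}
Let $f\colon\R^{mn}\to\R$ be bounded below, with a $2M$-Lipschitz gradient, $M>0$. Let $1-e^{-\alpha\norm u^2}\le\rho(u)\le s(\norm u)$ for all $u\in\R^n$. Then
\[
0\le\inf_z\Bigl[f(z)+\sum_{i<j}c_{ij}s(\norm{z_i-z_j})\Bigr]-\inf_z\Bigl[f(z)+\sum_{i<j}c_{ij}\rho(z_i-z_j)\Bigr]\le\frac{MK}{\alpha}.
\]
\end{corollary}
\begin{proof}
The first inequality is clear. Fix $z$ and put $x=z-\nabla f(z)/(2M)$. For a suitable constant $\beta$, we have $f(y)\le M\norm{x-y}^2+\beta$ for all $y$, with equality at $y=z$. Apply~\eqref{eq:master} with data $x$ and weights $c/M$, and take the infimum over $z$.
\end{proof}

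With $t=\alpha\norm u^2$, this covers the truncated quadratic $\min\{t,1\}$, the penalty $\tanh t$ and Tukey's biweight $1-(1-t/3)_+^3$, all of which are considered in~\cite{chouzenoux}.

\subsection{Convergence of the Minimizers}

Information on minimizers comes from applying~\eqref{eq:master} to perturbed weights.

\begin{lemma}\label{lem:perturb}
Suppose that $P$ is the only optimal partition and that $g(z;\alpha)\le\phi^*+\eta$, with $\eta\ge0$. Put $\varepsilon=K/\alpha+\eta$. Then
\begin{enumerate}[(i)]
\item $e^{-t_{ij}}\le\varepsilon/\Delta$ for every edge separated by $P$;
\item $c(A,B)\ge\Delta$ and $a(A,B)\ge(1-\varepsilon/\Delta)\,c(A,B)$ for every cut $(A,B)$ of a block of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Increase $c_{ij}$ by $\Delta$. Every admissible partition, including $P$, now has value at least $\phi^*+\Delta$. Inequality~\eqref{eq:master} for the new weights gives
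\[
\phi^*+\Delta\le g(z;\alpha)+\Delta(1-e^{-t_{ij}})+K/\alpha ,
\]
and the claim follows.

(ii) Split the block into $A$ and $B$, and then into connected components. The resulting admissible partition differs from $P$ and has value at most $\phi^*+c(A,B)$. Thus $c(A,B)\ge\Delta$.

Now multiply the weights between $A$ and $B$ by $1-\Delta/c(A,B)$. The value of $P$ is unchanged, and that of any other partition falls by at most $\Delta$. No edge is added, so no new partition becomes admissible. The new optimal value is therefore at least $\phi^*$, and~\eqref{eq:master} gives
\[
\phi^*\le g(z;\alpha)-\frac{\Delta}{c(A,B)}\bigl(c(A,B)-a(A,B)\bigr)+\frac K\alpha .
\]
Rearranging completes the proof.
\end{proof}

\begin{theorem}\label{th:minimizers}
Let $K=(m^2-1)/6$ and let $\Delta$ be the margin.
\begin{enumerate}[(i)]
\item If $P$ is the only optimal partition, $\eta\ge0$ and $K/\alpha+\eta<\Delta/2$, then $P(z;\alpha)=P$ for every $z$ with $g(z;\alpha)\le\phi^*+\eta$. In particular, this holds for every global minimizer of~\eqref{eq:smooth} when $\alpha>2K/\Delta$.
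\item If $P$ is the only optimal partition and $\alpha\ge8K/\Delta$, every global minimizer $z$ of~\eqref{eq:smooth} satisfies
\[
\norm{z-\Pi_Px}\le\frac{2K}{\alpha\sqrt\Delta}.
\]
\item With no uniqueness assumption, let $\alpha\ge64K/\Delta$ and let $z$ be a global minimizer of~\eqref{eq:smooth}. Then $P=P(z;\alpha)$ is optimal and
\[
\norm{z-\Pi_Px}\le\frac{12K}{\alpha\sqrt\Delta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:perturb}, under the assumptions of (i) every edge separated by $P$ has $e^{-t_{ij}}<1/2$, while every cut of a block is crossed by an edge with $e^{-t_{ij}}>1/2$. This proves (i).

For (ii), put $\varepsilon=K/\alpha\le\Delta/8$ and write
\[
z=z^*+u+d,\qquad z^*=\Pi_Px,\quad u=z-\Pi_Pz,\quad d=\Pi_P(z-x).
\]
The vectors $u$ and $d$ are orthogonal. Let $D_C$ be the sum of $a_{ij}\norm{z_i-z_j}^2$ over the pairs in a block $C$, and let $D_0$ be the sum over the separated pairs. By~\eqref{eq:energy},
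\begin{equation}\label{eq:D}
D_0+\sum_{C\in P}D_C\le K/\alpha^2 .
\end{equation}
By Lemma~\ref{lem:perturb}(ii), we may use Lemma~\ref{lem:cuts}(ii) in every block with $\mu=7\Delta/8$. Hence
\begin{equation}\label{eq:u}
\norm u^2\le\frac{8K}{7\Delta}\sum_{C\in P}D_C,\qquad \norm{u_i}^2\le\frac{8(\abs C-1)}{7\Delta}D_C\quad(i\in C).
\end{equation}
By Lemma~\ref{lem:perturb}(i), separated edges have $t_{ij}\ge\log8>2$. With~\eqref{eq:move}, this gives the preliminary bound
\[
\norm d^2\le a(P)\le\alpha D_0/2\le\varepsilon/2\le\Delta/16 .
\]

To improve it, take an edge $(i,j)$ whose ends lie in distinct blocks $A,B$, and put $\kappa=\kappa(A,B)\le m/4$. We estimate the three parts of $z_i-z_j$.
\begin{itemize}
\item Merging $A$ and $B$ gives another admissible partition. So~\eqref{eq:split} yields $\kappa\norm{z^*_i-z^*_j}^2\ge\Delta$.
\item Since $d$ is constant on blocks, $\kappa\norm{d_i-d_j}^2\le\abs A\norm{d_i}^2+\abs B\norm{d_j}^2\le\Delta/16$.
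\item By~\eqref{eq:u}, the Cauchy--Schwarz inequality, \eqref{eq:D} and $m(m-2)/4\le3K/2$,
\[
\kappa\norm{u_i-u_j}^2\le\frac m4\cdot\frac{8(m-2)}{7\Delta}(D_A+D_B)\le\frac{12\varepsilon^2}{7\Delta}\le\frac\Delta{16}.
\]
\end{itemize}
Therefore $\sqrt\kappa\,\norm{z_i-z_j}\ge\sqrt\Delta/2$, and so $\norm{z_i-z_j}^2\ge\Delta/m$ on every separated edge. Since $m\le4K$, we obtain
\[
\norm d^2\le a(P)\le mD_0/\Delta\le4KD_0/\Delta .
\]
Together with~\eqref{eq:u} and~\eqref{eq:D}, this gives $\norm{z-z^*}^2\le4K^2/(\alpha^2\Delta)$, which proves (ii).

For (iii), we break ties by adding a proximal term. Mark with a tilde the instance with data $\tilde x=(x+z)/2$ and weights $c/2$. It has the same graph $G$. With $\beta=\norm{x-z}^2/2$,
\[
2\tilde g(y;\alpha)+\beta=g(y;\alpha)+\norm{y-z}^2 ,
\]
so $z$ is a global minimizer of $\tilde g(\cdot\,;\alpha)$. For every partition $Q$,
\begin{equation}\label{eq:H}
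H(Q):=2\tilde F(Q)+\beta=F(Q)+\min_{y=\Pi_Qy}\bigl(\norm{y-\Pi_Qx}^2+\norm{y-z}^2\bigr)\ge F(Q)+\tfrac12\norm{z-\Pi_Qx}^2 .
\end{equation}
Let $P$ be optimal for the new instance. Applying~\eqref{eq:master} to that instance,
\[
H(P)\le g(z;\alpha)+2K/\alpha\le\phi^*+\Delta/32 .
\]
By~\eqref{eq:H}, $P$ is optimal for the original instance, and $\norm{z-\Pi_Px}\le\sqrt\Delta/4$.

Let $Q\ne P$ be admissible. If $F(Q)>\phi^*$, then $H(Q)\ge\phi^*+\Delta$. Otherwise, the definition of $\Delta$ gives $\norm{z-\Pi_Qx}\ge3\sqrt\Delta/4$, and $H(Q)\ge\phi^*+9\Delta/32$. Thus $P$ is the only optimal partition of the new instance, and $\tilde\Delta\ge\Delta/8\ge8K/\alpha$. Parts (i) and (ii) give
\[
P(z;\alpha)=P,\qquad \norm{z-\Pi_P\tilde x}\le\frac{2\sqrt8\,K}{\alpha\sqrt\Delta}.
\]
With $u,d$ defined as above, $z-\Pi_P\tilde x=u+d/2$ and $z-\Pi_Px=u+d$. By orthogonality, $\norm{u+d}\le2\norm{u+d/2}$. As $4\sqrt8<12$, part (iii) follows.
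\end{proof}

Theorems~\ref{th:values} and~\ref{th:minimizers}(iii) imply all three statements of \cite[Theorem~1]{cristofari}. They also allow us to compute the leading error terms. Using such a term to select among the minimizers of a limit problem is a standard idea; see~\cite{anzellotti}.

For an optimal $P$, let $L_P$ be the Laplacian of the weights $c_{ij}$ restricted to pairs in a common block. Put
\[
r_P=x-\Pi_Px,\qquad y_P=L_P^+r_P,\qquad J(P)=r_P^TL_P^+r_P ,
\]
and let $J^*$ be the largest $J(P)$ over optimal partitions. No split of a block lowers $F(P)$, so~\eqref{eq:split} and Lemma~\ref{lem:cuts}(i) give
\begin{equation}\label{eq:J}
J(P)\le\sum_{C\in P}K_{\abs C}.
\end{equation}

\begin{theorem}\label{th:selection}
Fix the data and the weights. For all large $\alpha$ and every global minimizer $z$ of~\eqref{eq:smooth}, the optimal partition $P=P(z;\alpha)$ satisfies $J(P)=J^*$, and
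\[
v(\alpha)=\phi^*-\frac{J^*}{\alpha}+O(\alpha^{-2}),\qquad z=\Pi_Px+\frac{y_P}{\alpha}+O(\alpha^{-2}).
\]
In particular, if only one optimal partition maximizes $J$, the global minimizers converge.
\end{theorem}
\begin{proof}
Let $P$ be optimal and let $z=\Pi_Px+y/\alpha$, with $y$ in a fixed bounded set. On separated edges, $\norm{z_i-z_j}$ stays away from zero for large $\alpha$, so $a_{ij}$ is exponentially small. Within blocks, $t_{ij}=\norm{y_i-y_j}^2/\alpha$. Hence, uniformly in $y$,
\begin{equation}\label{eq:expand}
g(z;\alpha)=\phi^*+\frac1\alpha\bigl(y^TL_Py-2r_P^Ty\bigr)+O(\alpha^{-2}).
\end{equation}
The blocks are connected, so $L_P^+L_P=I-\Pi_P$. The bracket in~\eqref{eq:expand} thus has minimum $-J(P)$, attained at $y_P$. It follows that $v(\alpha)\le\phi^*-J^*/\alpha+O(\alpha^{-2})$.

By Theorem~\ref{th:minimizers}(iii), for large $\alpha$ every global minimizer has the above form, with $P=P(z;\alpha)$ and $\norm y\le12K/\sqrt\Delta$. So $v(\alpha)\ge\phi^*-J(P)/\alpha-O(\alpha^{-2})$. There are finitely many partitions, so $J(P)=J^*$ for large $\alpha$, and the expansion of $v$ follows.

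Finally, the stationarity condition $x-z=\alpha Lz$ becomes $r_P=L_Py+O(1/\alpha)$. Hence $(I-\Pi_P)y=y_P+O(1/\alpha)$. By~\eqref{eq:move}, $\norm{\Pi_Py}^2\le\alpha^2a(P)$, which is exponentially small.
\end{proof}

\section{The Rounding Method}\label{sec:rounding}

In~\cite{cristofari}, problem~\eqref{eq:smooth} is handled by a local method, whose output is not covered by the convergence theorem. We now show how to pass from an arbitrary point $z$ to a point whose $\ell_0$ objective nearly meets the bound~\eqref{eq:master}.

The method alternates a continuation step, in the spirit of graduated non-convexity~\cite{blake}, with the splitting of a block, as in cut pursuit~\cite{landrieu}. The cuts are supplied by Lemma~\ref{lem:tree}. Fix $z$, $\alpha$ and a tolerance $\sigma>0$. For admissible $P$ and $\theta\in[0,1]$, define
\[
\Psi_P(\theta)=\norm{(I-\Pi_P)(x-\theta z)}^2+c(P)+\sum_{C\in P}\ \sum_{\substack{i<j\\ i,j\in C}}c_{ij}\bigl(1-e^{-\theta t_{ij}}\bigr)+\frac{(1+\sigma)K\theta}{\alpha}.
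\]
Note that $\Psi_P(0)=F(P)$. The steps of \textbf{Algorithm~1} are the following.

\begin{enumerate}[1.]
\setlength\itemsep{0.1em}
\item Let $P$ be the partition into the components of $G$, and set $\theta=1$
\item While $\Psi_P(0)>\Psi_P(\theta)$
\item\label{st:line} \quad Replace $\theta$ by the largest $\theta'\in[0,\theta]$ such that $\Psi_P'(\theta')\le0$
\item \quad Set $r=(I-\Pi_P)(x-\theta z)$ and $b_{ij}=c_{ij}e^{-\theta t_{ij}}$
\item\label{st:draw} \quad Draw a random spanning tree of each block, with weights $b$. Repeat independently until some drawn edge $e$ satisfies $\norm{r(A_e)}^2\ge\kappa(A_e,B_e)\,b(A_e,B_e)$
\item\label{st:split} \quad Update $P$ by splitting the block of $e$ into $A_e$ and $B_e$
\item End while
\item Return $\hat z=\Pi_Px$
\end{enumerate}

The derivative $\Psi_P'$ is convex, so Step~\ref{st:line} requires at most one root of a convex function of one variable. A random spanning tree can be drawn with polynomially many arithmetic operations. Indeed, by Lemma~\ref{lem:kirchhoff}, an edge belongs to it with probability equal to its weight times its effective resistance, and one may decide the edges in turn, contracting or deleting each. We assume that these operations are exact.

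\begin{theorem}\label{th:rounding}
For every $z\in\R^{mn}$ and $\alpha,\sigma>0$, Algorithm~1 stops almost surely, after at most $m-1$ iterations. The expected total number of repetitions in Step~\ref{st:draw} is at most $(1+1/\sigma)(m-1)^2$. The output satisfies
\[
\phi(\hat z)\le g(z;\alpha)+(1+\sigma)\frac{m^2-1}{6\alpha}.
\]
\end{theorem}
\begin{proof}
Initially, $\Psi_P(\theta)\le g(z;\alpha)+(1+\sigma)K/\alpha$. We show that this quantity never increases. If $\Psi_P(0)>\Psi_P(\theta)$, then $\Psi_P'$ is negative somewhere in $[0,\theta]$, so Step~\ref{st:line} is well defined. As $\Psi_P'>0$ on $(\theta',\theta]$, that step does not increase $\Psi_P(\theta)$. By~\eqref{eq:split}, Step~\ref{st:split} changes it by
\[
b(A_e,B_e)-\norm{r(A_e)}^2/\kappa(A_e,B_e)\le0 .
\]
Both new blocks are spanned by trees, so $P$ stays admissible. At most $m-1$ splits can occur. On exit, $\phi(\hat z)\le F(P)=\Psi_P(0)\le\Psi_P(\theta)$, which gives the stated bound.

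It remains to analyze Step~\ref{st:draw}. Let $L$ be the Laplacian of $b$ restricted to pairs in a common block, and put $W=r^TL^+r$. Since $r$ lies in the range of $L$, after Step~\ref{st:line} we have
\[
0\ge\Psi_P'(\theta)=-2r^Tz+\alpha z^TLz+\frac{(1+\sigma)K}\alpha\ge\frac{(1+\sigma)K-W}{\alpha}.
\]
Thus $W\ge(1+\sigma)K$. Let $Y$ be the sum of $\norm{r(A_e)}^2/b(A_e,B_e)$ over all edges drawn in one repetition. Then $\E Y=W$ by~\eqref{eq:forest}, and $Y\le(m-1)W$ by~\eqref{eq:cs}. If the repetition fails, \eqref{eq:wiener} gives $Y\le K\le W/(1+\sigma)$. The success probability $p$ therefore satisfies
\[
W\le\frac W{1+\sigma}+p\,(m-1)W ,
\]
that is, $1/p\le(1+1/\sigma)(m-1)$.
\end{proof}

\section{Worst-Case Examples}\label{sec:examples}

Equally spaced points on a line suffice to show that the bounds are sharp. Such data can be placed in $\R^n$ for any $n\ge1$.

\subsection{The Instances}

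Let $x_i=(hi,0,\dots,0)$ with $h>0$. Let $c_{k,k+1}=\gamma_k>0$ for $1\le k<m$, and let all other weights vanish. The admissible partitions are those into intervals. Put $P_0=\{V\}$, and let $P_k$ be the partition that separates only the edge $(k,k+1)$. Define
\[
r=x-\Pi_{P_0}x,\qquad \Phi=\norm r^2=\frac{h^2mK}2,\qquad \bar\gamma_k=\frac{h^2mk(m-k)}4 .
\]
Suppose that an interval is split at the edge $(k,k+1)$ into parts of sizes $p\le k$ and $q\le m-k$. By~\eqref{eq:split}, the least squares term falls by $h^2pq(p+q)/4$. This equals $\bar\gamma_k$ if the interval is $V$, and is at most $\bar\gamma_k-h^2/4$ otherwise. So, for $\gamma=\bar\gamma$,
\begin{equation}\label{eq:ties}
F(P_0)=\dots=F(P_{m-1})=\Phi,\qquad F(Q)\ge\Phi+h^2/4\ \text{ for all other admissible }Q.
\end{equation}

\subsection{Results}

\begin{proposition}\label{prop:sharp}
Fix $m\ge2$ and $n\ge1$.
\begin{enumerate}[(i)]
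\item Let $\alpha>0$ and $0\le\rho(u)\le\alpha\norm u^2$ on $\R^n$. Then
\[
\sup_{x,\,c}\Bigl\{\phi^*-\inf_z\Bigl[\norm{x-z}^2+\sum_{i<j}c_{ij}\rho(z_i-z_j)\Bigr]\Bigr\}\ge\frac K\alpha .
\]
\item For every $\alpha>0$, some instance has a unique optimal partition $P$ and satisfies $\alpha=K/(2\Delta)$, yet $P(z;\alpha)\ne P$ for all global minimizers $z$ of~\eqref{eq:smooth}.
\item Some instance has a unique optimal partition $P$, and its global minimizers $z(\alpha)$ satisfy
\[
\lim_{\alpha\to\infty}\alpha\norm{z(\alpha)-\Pi_Px}\ge\frac K{\sqrt{12\Delta}} .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $\gamma=\bar\gamma$, so that $\phi^*=\Phi$ and $\sum_k\gamma_k=m\Phi/2$. Put $\omega=\alpha h^2m/2$; then $\Phi=\omega K/\alpha$. At $z=\Pi_{P_0}x+\theta r$, the objective with penalty $\rho$ is at most $\Phi[(1-\theta)^2+\omega\theta^2]$. For $\theta=1/(1+\omega)$, this equals
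\begin{equation}\label{eq:lower}
\Phi-\frac{\omega}{1+\omega}\cdot\frac K\alpha .
\end{equation}
Letting $h\to\infty$ proves the claim.

(ii) Let $k=\lfloor m/2\rfloor$ and $\delta=K/(2\alpha)$. Start from $\bar\gamma$ and lower the $k$th weight by $\delta$. For $h^2>4\delta$, relation~\eqref{eq:ties} shows that $P_k$ is the only optimal partition, $\phi^*=\Phi-\delta$ and $\Delta=\delta$. By~\eqref{eq:lower},
\begin{equation}\label{eq:vupper}
v(\alpha)\le\Phi-K/\alpha+o(1)\qquad\text{as }h\to\infty .
\end{equation}
Suppose that, along a sequence $h\to\infty$, some global minimizer $z$ has $P(z;\alpha)=P_k$. Then $t=t_{k,k+1}\ge\log2$, and~\eqref{eq:energy} gives $\gamma_kte^{-t}\le K/\alpha$. Since $\gamma_k\to\infty$, we get $t\to\infty$, and hence $\gamma_ke^{-t}\to0$.

Deleting the edge $(k,k+1)$ leaves two independent problems, whose $\ell_0$ optimal values add up to $\phi^*-\gamma_k$. Apply~\eqref{eq:master} to both; for a single point it holds trivially with $K_1=0$. We obtain
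\[
v(\alpha)\ge\phi^*-\gamma_ke^{-t}-\frac{K_k+K_{m-k}}\alpha=\Phi-\frac{K/2+K_k+K_{m-k}}{\alpha}-o(1).
\]
This contradicts~\eqref{eq:vupper}, because $K_k+K_{m-k}\le(m^2-3)/12<K/2$. So every large $h$ gives the required instance.

(iii) Take $h=1$ and $\gamma_k=m^3/8$ for all $k$. Since $\bar\gamma_k\le m^3/16$, relation~\eqref{eq:ties} shows that $P=P_0$ is the only optimal partition and that $\Delta\ge m^3/16$. By Theorem~\ref{th:selection}, the limit equals $\norm{y_P}$. Moreover,
\[
\norm r^4\le(r^TL_Pr)(r^TL_P^+r)\le\frac{m^3(m-1)}8\,\norm r\,\norm{y_P}.
\]
As $\norm r^2=mK/2$, we conclude that $\norm{y_P}\sqrt\Delta\ge K\sqrt{K/2}/(m-1)\ge K/\sqrt{12}$.
\end{proof}

By (i), the constant in Theorem~\ref{th:values} is exact. With the least squares data term, it is also exact for the three penalties listed after Corollary~\ref{cor:general}. Further, the penalty in~\eqref{eq:smooth} has a $2\alpha$-Lipschitz gradient, and every nonnegative penalty with this property that vanishes at the origin satisfies $\rho(u)\le\alpha\norm u^2$. So none of them has a smaller worst-case error.

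By (ii), the threshold $2K/\Delta$ in Theorem~\ref{th:minimizers}(i) is optimal within a factor of $4$. By (iii), the bound in Theorem~\ref{th:minimizers}(ii) is optimal within a factor of $7$.

\begin{remark}
For $\gamma=\bar\gamma$ and fixed $h$, problem~\eqref{eq:l0} has $m$ solutions, and \cite[Theorem~1]{cristofari} allows each of them as a limit point. However, \eqref{eq:lower} and Theorem~\ref{th:selection} give $J^*\ge K$, while~\eqref{eq:J} gives $J(P_k)<K$ for $k\ge1$. Hence the global minimizers of~\eqref{eq:smooth} converge to the single-cluster solution.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The worst-case error of the smooth model of~\cite{cristofari} is exactly $(m^2-1)/(6\alpha)$. Its global minimizers identify an optimal partition once $\alpha$ exceeds a constant multiple of $m^2/\Delta$, and they then lie within a constant multiple of $m^2/(\alpha\sqrt\Delta)$ of a solution of the $\ell_0$ problem. Neither order can be improved. These results do not provide a way to solve the smooth problem globally, but Algorithm~1 transfers the objective value reached by any solver to the $\ell_0$ problem with a nearly optimal loss.

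\end{document}
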